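# A Determinant Potential for Fully Decentralized Learning in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Cui, Zhang, and Cortés (2023) studied a game in which each node of a linear system chooses a bounded nonnegative local feedback gain to minimize its own quadratic cost. For a symmetric negative definite state matrix and a white initial state, they proved that a pure strategy Nash equilibrium exists, using a convexity computation and a fixed-point existence theorem. We give a short proof of the same result that needs neither. By Cramer's rule, each player's cost is one common function times a positive factor that the player cannot influence, so any minimizer of that function is an equilibrium. A separate argument shows, under the same assumptions, that the equilibrium is unique, which settles their conjecture. It also shows that decentralized best responses computed from exact costs converge to the equilibrium.

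**Keywords:** Decentralized control, Nash equilibrium, potential game, linear quadratic game.

## 1. Introduction

In a large network, such as a power distribution system, a controller often measures and actuates only its own node. If each controller is tuned for its own benefit, the tuning problem becomes a linear quadratic (LQ) game with local information. The first question about such a game is whether there is a choice of gains that no player wants to change.

Jiang et al. (2023, Theorem 1) answered this question for symmetric stable systems with white initial states. Their proof, the only earlier one we know, has three steps. They express each cost through a diagonal entry of an inverse matrix. They differentiate this expression twice to show that it is strictly convex in the player's own gain. They then invoke an existence theorem for convex games (Başar and Olsder, 1998, Theorem 4.3), which rests on Brouwer's fixed-point theorem.

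Another standard route to equilibria is to find an ordinal potential, that is, a single function that ranks each player's unilateral deviations as that player's cost does. This method is due to Monderer and Shapley (1996), whose Cournot example already has a potential in product form. Wang and Cheng (2019) study finite games whose potentials carry weights depending on the opponents' actions, as ours does. The closest precedent we know for our calculation is in multi-antenna multiple-access games, where each user's rate is a common log-determinant minus a term independent of that user (Scutari et al., 2006; see the survey by Yamamoto, 2015).

Potentials have also been studied for LQ games. Hosseinirad et al. (2023) consider exact potentials in finite-horizon discrete-time games and obtain equilibria for a class with decoupled dynamics. Varga et al. (2023) identify ordinal potentials given by quadratic cost functionals, and Plank and Zhang (2026) use $\alpha$-potentials to learn distributed equilibria in stochastic differential games. We are not aware of an earlier potential for the game of Jiang et al.

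In this paper, we exhibit such a potential and use it to prove their existence theorem at full strength. The key observation is that a diagonal entry of an inverse matrix is a principal minor divided by the determinant. The minor that appears in a player's cost does not contain that player's gain, while the determinant is shared by all players. Existence then reduces to the fact that a continuous function on a compact set has a minimum.

Section 2 states the game. Section 3.1 contains the whole existence proof. Sections 3.2 and 4, which that proof does not use, establish uniqueness and convergence of exact best responses under the same assumptions. Section 5 concludes.

## 2. Problem Setup

We use the model of Jiang et al. (2023) without change. The players are indexed by $[n]:=\{1,\dots,n\}$, and the state $\boldsymbol{x}(t)\in\mathbb{R}^n$ obeys

$$
\dot{\boldsymbol{x}}(t)=\boldsymbol{A}\boldsymbol{x}(t)+\boldsymbol{u}(t),\qquad u_i(t)=-k_ix_i(t). \tag{1}
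$$

Player $i$ selects the gain $k_i\in[0,\overline{k}_i]$, where $0<\overline{k}_i<\infty$. We write $\boldsymbol{k}=(k_i,k_{-i})$ for an action profile and $\mathcal{K}:=\prod_{i\in[n]}[0,\overline{k}_i]$ for the set of profiles.

**Assumption 1 (Symmetric stable system with white initial state).** The matrix $\boldsymbol{A}=(a_{ij})$ satisfies $\boldsymbol{A}=\boldsymbol{A}^T\prec0$, and the random initial state satisfies $\mathbb{E}[\boldsymbol{x}(0)\boldsymbol{x}(0)^T]=\boldsymbol{I}_n$.

This assumption is in force throughout. The closed loop is $\dot{\boldsymbol{x}}=-\boldsymbol{M}\boldsymbol{x}$, where

$$
\boldsymbol{M}=\boldsymbol{M}(\boldsymbol{k}):=\operatorname{diag}(k_1,\dots,k_n)-\boldsymbol{A}
$$

is symmetric and positive definite for all $\boldsymbol{k}\in\mathcal{K}$. Given a weight $\rho_i\ge0$, player $i$ pays

$$
J_i(\boldsymbol{k}):=\mathbb{E}\left[\int_0^\infty\big(x_i^2(t)+\rho_iu_i^2(t)\big)\,\mathrm{d}t\right]. \tag{2}
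$$

A profile $\boldsymbol{k}^*\in\mathcal{K}$ is a *pure strategy Nash equilibrium* if, for every $i\in[n]$, the gain $k_i^*$ minimizes $J_i(\cdot,k_{-i}^*)$ over $[0,\overline{k}_i]$.

## 3. Pure Strategy Nash Equilibria

We first obtain an equilibrium by minimizing one explicit function, and then show that there is no other.

### 3.1. Existence of Nash Equilibrium

Define

$$
\Phi(\boldsymbol{k}):=\frac{\prod_{j\in[n]}(1+\rho_jk_j^2)}{\det\boldsymbol{M}(\boldsymbol{k})}. \tag{3}
$$

**Theorem 1 (Existence of equilibria).** *Under Assumption 1, the function $\Phi$ attains its minimum on $\mathcal{K}$, and every minimizer is a pure strategy Nash equilibrium.*

The theorem follows from one identity.

**Lemma 1 (Factorization of costs).** *For each $i\in[n]$, there is a positive function $w_i$ of $k_{-i}$ alone such that $J_i(\boldsymbol{k})=w_i(k_{-i})\,\Phi(\boldsymbol{k})$ on $\mathcal{K}$.*

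**Proof.** Since $\boldsymbol{x}(t)=e^{-\boldsymbol{M}t}\boldsymbol{x}(0)$ and $\boldsymbol{M}$ is symmetric, we have $\mathbb{E}[\boldsymbol{x}(t)\boldsymbol{x}(t)^T]=e^{-2\boldsymbol{M}t}$. Since $\boldsymbol{M}\succ0$, the integral of this matrix over $t\ge0$ is $\frac12\boldsymbol{M}^{-1}$. The integrand in (2) is $(1+\rho_ik_i^2)x_i^2(t)\ge0$, so we may exchange expectation and integration to get

$$
J_i(\boldsymbol{k})=\tfrac12(1+\rho_ik_i^2)\,(\boldsymbol{M}^{-1})_{ii}. \tag{4}
$$

Let $\boldsymbol{M}_{-i}$ be $\boldsymbol{M}$ with row and column $i$ deleted, with determinant $1$ if $n=1$. Cramer's rule gives $(\boldsymbol{M}^{-1})_{ii}=\det\boldsymbol{M}_{-i}/\det\boldsymbol{M}$, and hence

$$
J_i(\boldsymbol{k})=\underbrace{\frac{\det\boldsymbol{M}_{-i}}{2\prod_{j\ne i}(1+\rho_jk_j^2)}}_{=:\,w_i(k_{-i})}\;\Phi(\boldsymbol{k}).
$$

The factor $w_i$ is positive because $\boldsymbol{M}_{-i}\succ0$. It does not involve $k_i$, because $k_i$ occurs in $\boldsymbol{M}$ only in the deleted entry $(i,i)$. ∎

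**Proof of Theorem 1.** The denominator in (3) is positive on the compact set $\mathcal{K}$, so $\Phi$ is continuous there and attains its minimum. For any minimizer $\boldsymbol{k}^*$, any $i\in[n]$, and any $k_i\in[0,\overline{k}_i]$,

$$
J_i(\boldsymbol{k}^*)=w_i(k_{-i}^*)\,\Phi(\boldsymbol{k}^*)\le w_i(k_{-i}^*)\,\Phi(k_i,k_{-i}^*)=J_i(k_i,k_{-i}^*).\qquad ∎
$$

**Remark 1 (Comparison with the original proof).** Formula (4), rederived above, is Lemma 1 of Jiang et al. (2023). After that formula, Cramer's rule replaces their derivative computations and convexity lemma, and the extreme value theorem replaces the fixed-point theorem. □

**Remark 2 (Nonconvex action spaces).** The proof never uses that the action spaces are intervals. It applies verbatim to any nonempty compact subsets of $[0,\infty)$. This includes finite sets of admissible gains, to which existence theorems for convex games do not apply. Likewise, $\boldsymbol{A}\prec0$ is used only to ensure that $\boldsymbol{M}(\boldsymbol{k})\succ0$ at every admissible profile. □

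### 3.2. Uniqueness of Nash Equilibrium

Jiang et al. (2023, Conjecture 1) conjectured uniqueness when $\boldsymbol{A}$ is symmetric and strictly diagonally dominant with negative diagonal. They proved it for $n=2$ and $\rho_1=\rho_2=0$. Such matrices are negative definite by Gershgorin's theorem, so the next result contains the conjecture.

**Theorem 2 (Uniqueness of the equilibrium).** *Under Assumption 1, the game has exactly one pure strategy Nash equilibrium.*

We compare profiles with positive entries in the metric of Thompson (1963),

$$
d(\boldsymbol{k},\boldsymbol{k}'):=\max_{i\in[n]}|\log k_i-\log k_i'|.
$$

The scaling step in the next proof is familiar from the analysis of power control (Yates, 1995).

**Lemma 2 (Contraction of best responses).** *For every $\boldsymbol{k}\in\mathcal{K}$, the function $J_i(\cdot,k_{-i})$ has a unique minimizer $b_i(\boldsymbol{k})$ on $[0,\overline{k}_i]$, and $b_i(\boldsymbol{k})>0$. For $\boldsymbol{k},\boldsymbol{k}'\in\mathcal{K}$ with positive entries, the map $\boldsymbol{b}:=(b_1,\dots,b_n)$ satisfies*

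$$
d\big(\boldsymbol{b}(\boldsymbol{k}),\boldsymbol{b}(\boldsymbol{k}')\big)\le q\,d(\boldsymbol{k},\boldsymbol{k}'),\qquad q:=\max_{i\in[n]}\sqrt{\frac{\rho_ia_{ii}^2}{1+\rho_ia_{ii}^2}}<1. \tag{5}
$$

**Proof.** The Cauchy–Schwarz inequality gives $v_i^2\le(\boldsymbol{M}^{-1})_{ii}\,\boldsymbol{v}^T\boldsymbol{M}\boldsymbol{v}$ for all $\boldsymbol{v}\in\mathbb{R}^n$, with equality for multiples of the $i$th column of $\boldsymbol{M}^{-1}$. Thus $1/(\boldsymbol{M}^{-1})_{ii}=\min_{v_i=1}\boldsymbol{v}^T\boldsymbol{M}\boldsymbol{v}$, and (4) becomes

$$
J_i(\boldsymbol{k})=\frac{1+\rho_ik_i^2}{2\,(k_i+s_i(k_{-i}))},\qquad
s_i(k_{-i}):=\min_{\boldsymbol{v}:\,v_i=1}\Big(-\boldsymbol{v}^T\boldsymbol{A}\boldsymbol{v}+\sum_{j\ne i}k_jv_j^2\Big). \tag{6}
$$

We have $s_i>0$ because $\boldsymbol{A}\prec0$. Taking $\boldsymbol{v}$ to be the $i$th standard basis vector shows that $s_i\le|a_{ii}|$.

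By (6), $\partial J_i/\partial k_i$ has the sign of $\rho_ik_i^2+2\rho_is_ik_i-1$. Hence the unique minimizer is $b_i(\boldsymbol{k})=\beta_i(s_i(k_{-i}))>0$, where

$$
\beta_i(s):=\begin{cases}\min\big\{\overline{k}_i,\ \sqrt{s^2+1/\rho_i}-s\big\},&\rho_i>0,\\ \overline{k}_i,&\rho_i=0.\end{cases} \tag{7}
$$

Now put $\delta:=d(\boldsymbol{k},\boldsymbol{k}')$, so that $k_j\le e^{\delta}k_j'$ for all $j$. Since $-\boldsymbol{v}^T\boldsymbol{A}\boldsymbol{v}\ge0$ and $e^\delta\ge1$, the definition of $s_i$ gives $s_i(k_{-i})\le e^{\delta}s_i(k_{-i}')$. The same holds with the two profiles exchanged, so

$$
|\log s_i(k_{-i})-\log s_i(k_{-i}')|\le\delta. \tag{8}
$$

For $\rho_i>0$ and $0<s\le|a_{ii}|$,

$$
\left|\frac{\mathrm{d}\log\big(\sqrt{s^2+1/\rho_i}-s\big)}{\mathrm{d}\log s}\right|=\frac{s}{\sqrt{s^2+1/\rho_i}}\le q.
$$

Taking the minimum with a constant preserves a Lipschitz bound. Therefore $\log\beta_i(s)$ is a $q$-Lipschitz function of $\log s$ on this range, as it trivially is when $\rho_i=0$. Combining this with (8) gives (5). ∎

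**Proof of Theorem 2.** An equilibrium exists by Theorem 1. Any two equilibria $\boldsymbol{k}$ and $\boldsymbol{k}'$ are fixed points of $\boldsymbol{b}$ and therefore have positive entries. Then (5) gives $d(\boldsymbol{k},\boldsymbol{k}')\le q\,d(\boldsymbol{k},\boldsymbol{k}')$, so $\boldsymbol{k}=\boldsymbol{k}'$. ∎

## 4. Decentralized Learning of Nash Equilibrium via Best Responses

Jiang et al. (2023, Proposition 1) observed that a player can recover its gradient from its own gain and cost. By (6), the same data determine $s_i$ and hence the best response. This suggests that all players simultaneously apply the rule

$$
k_i^{(l)}=\beta_i\!\left(\frac{1+\rho_i\big(k_i^{(l-1)}\big)^2}{2J_i(\boldsymbol{k}^{(l-1)})}-k_i^{(l-1)}\right),\qquad l=1,2,\dots \tag{9}
$$

The rule has no step size. It requires no knowledge of $\boldsymbol{A}$ or of the other players' gains.

**Proposition 1 (Convergence with exact costs).** *Let Assumption 1 hold, let $\boldsymbol{k}^*$ be the equilibrium, and suppose that the costs in (9) are evaluated exactly. Then, for every $\boldsymbol{k}^{(0)}\in\mathcal{K}$ and $l\ge1$,*

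$$
d(\boldsymbol{k}^{(l)},\boldsymbol{k}^*)\le q^{\,l-1}\,d(\boldsymbol{k}^{(1)},\boldsymbol{k}^*).
$$

**Proof.** By (6), the argument of $\beta_i$ in (9) equals $s_i(k_{-i}^{(l-1)})$, so $\boldsymbol{k}^{(l)}=\boldsymbol{b}(\boldsymbol{k}^{(l-1)})$. The iterates thus have positive entries for $l\ge1$. Since $\boldsymbol{b}(\boldsymbol{k}^*)=\boldsymbol{k}^*$, the bound follows from (5) by induction. ∎

## 5. Conclusions and Outlook

For a symmetric stable system with a white initial state, every player of the decentralized feedback game is in effect minimizing the same function (3). This proves the existence theorem of Jiang et al. (2023) without convexity or fixed points. Under the same assumptions, the equilibrium is unique, and best responses computed from exact local costs approach it geometrically. Both symmetry and whiteness enter through formula (4), so nonsymmetric systems and correlated initial states would need a different argument. Another natural next step is to analyze rule (9) when the costs are estimated from finitely many trajectories.
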